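# The Optimal Number of Matrix-Vector Products for Second-Order Cone Programming with Trace-Bounded Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Large second-order cone programs are often solved by inexact methods that use the constraint matrix only through matrix-vector products. The classical error bound after $k$ products has order $1/k$. In this paper, the number of products needed is determined up to absolute constants for every product of half-lines, second-order cones and real semidefinite cones. We assume that bounds are given on the spectral norm of the matrix and on the trace norms of a primal-dual solution. If the variables and the constraints come in blocks of dimension at most $d$, the error is $O(\min\{1/k,d/k^2\})$, whatever the number of blocks. The upper bound is attained by a deterministic non-interior algorithm with one inexact subproblem and one line search per iteration. The lower bound holds for all randomized algorithms. In particular, zero-sum games of spectral norm at most one need $\Theta(\varepsilon^{-1/2})$ products in the worst case. We also obtain a faster linear rate under a global error bound, and an upper bound for nonlinear monotone Lipschitz maps. Arithmetic is exact, and only products, or evaluations of the map, are counted.

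**Keywords:** Second-order cone programming; inexact non-interior method; matrix-vector complexity; variational inequality; Euclidean Jordan algebra.

## 1. Introduction

Second-order cone programming (SOCP) lies between linear programming (LP) and semidefinite programming (SDP) [2]. All three have the standard form

$$\min\{\langle c,x\rangle : Ax=b,\ x\in K\}, \tag{1}$$

with the dual problem

$$\max\{\langle b,y\rangle : c-A^*y\in K\}. \tag{2}$$

Here $K$ is the cone of squares of a Euclidean Jordan algebra $V$, and $A:V\to U$ is linear.

When the problem is large, exact Newton steps are expensive. For this reason Fang [1] proposed a non-interior continuation method whose linear systems are solved inexactly. His analysis concerns the outer iterations, as does the recent polynomial bound for a smoothing Newton method in [4]. If the systems are solved by Krylov methods, however, $A$ is accessed through the products $x\mapsto Ax$ and $y\mapsto A^*y$. The goal of this paper is to find how many such products are needed in total, by any method.

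We also give $U$ the structure of a Euclidean Jordan algebra, which serves only to fix its norms. Let $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ be the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of the vector of eigenvalues. The first is called the trace norm. For $U=R^m$ with the componentwise product, these are the usual norms. If $U$ is the algebra of one second-order cone, all three are Euclidean up to a factor $\sqrt2$.

**ASSUMPTION 1.1** Positive numbers $L,R_1,R_2$ are given such that the spectral norm satisfies $\|A\|\le L$, and (1), (2) have optimal solutions $x^*,y^*$ with equal objective values and

$$\operatorname{tr}x^*\le R_1,\qquad \|y^*\|_1\le R_2 .$$

The trace is the quantity that strict feasibility controls. Indeed, if $x^0$ is feasible, $s^0=c-A^*y^0$, and $s^0-\sigma e\in K$ with $\sigma>0$, then $\sigma\operatorname{tr}x^*\le\langle s^0,x^*\rangle\le\langle s^0,x^0\rangle$.

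We call $(x,y)\in K\times U$ an *$\varepsilon$-solution* if

$$\|Ax-b\|_\infty\le\varepsilon LR_1,\quad \|(c-A^*y)_-\|_\infty\le\varepsilon LR_2,\quad |\langle c,x\rangle-\langle b,y\rangle|\le\varepsilon LR_1R_2, \tag{3}$$

where $s_-$ is the negative part of $s$. An algorithm knows all the data except $A$, computes exactly, and is charged for each product with $A$ or $A^*$.

First-order methods reach (3) with $O(1/\varepsilon)$ products [5–7]. This order is optimal when the solution is only known to lie in a Euclidean ball [8,9]. For games on two simplices, or on a simplex and a ball, Karmarkar, O'Carroll and Sidford [10] obtained $\tilde O(\varepsilon^{-2/3})$. They need only a bound on the entries or rows of $A$, which is weaker than a spectral bound; see [11,12] for lower bounds in their setting. To our knowledge, $2/3$ was also the best exponent known for games under a spectral bound. Methods that sample entries of $A$, such as [13], belong to a different model.

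We prove the following results.

(i) Under Assumption 1.1, $720N(\varepsilon)$ products suffice for every symmetric cone, where $N(\varepsilon)$ is an explicit function of the block sizes (Theorem 5.2).

(ii) If $V$ and $U$ consist of LP, SOCP and real SDP blocks, every randomized algorithm needs at least $N(\varepsilon)/402-3$ products (Theorem 6.1).

(iii) Zero-sum games with $\|A\|\le L$ are solved to duality gap $\varepsilon L$ with $\Theta(\varepsilon^{-1/2})$ products, in the worst case over all sizes (Corollary 6.1).

(iv) For monotone affine problems on compact convex sets with a global error bound and blocks of bounded size, $O(\kappa^{2/3}\log(1/\varepsilon))$ products suffice, where $\kappa$ is a known condition bound (Theorem 5.3). For games, this improves the factor $\kappa$ in [14].

(v) For nonlinear monotone Lipschitz maps on a compact convex set, the gap after $k$ evaluations is $O(1/k^2)$. The constant is proportional to the Lipschitz constant and to the squared Gaussian width of the set (Theorem 7.1).

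Table 1 gives the outcome of (i) and (ii) for equal blocks. Here $d=1$ for LP, $d=p-1$ for second-order cones of dimension $p$, and $d=p$ for semidefinite blocks of order $p$.

**Table 1.** Optimal number of products, up to constants. Each entry is capped by $\min\{\dim V,\dim U\}$.

| Norm of the residual $Ax-b$ | Number of products |
|---|---|
| Maximum norm | $\min\{\varepsilon^{-2/3},\ d^{1/4}\varepsilon^{-1/2}\}$ |
| Euclidean norm | $\min\{\varepsilon^{-1},\ d^{1/3}\varepsilon^{-2/3}\}$ |
| Maximum over blocks of the same type as in $V$ | $\min\{\varepsilon^{-1},\ d^{1/2}\varepsilon^{-1/2}\}$ |

Our algorithm is built on Tseng's forward-backward-forward step [15]. Like [10], it learns part of the matrix and treats that part implicitly. The new point is the rule that selects this part. A line search keeps the eigenvalues of an auxiliary vector below a threshold, and those that reach it are frozen, in a way reminiscent of the edge-walk of [16]. A single inequality then bounds both the error and the number of frozen eigenvalues.

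For convex minimization, Guzmán [17] asked whether an $\ell_1$ bound on the domain improves the Euclidean rates. Affirmative answers were announced in [18]. The reduction to chasing nested convex sets [19], which we use in section 7, is borrowed from that line of work.

This paper is organized as follows. Section 2 contains preliminaries. The function $N$ is studied in section 3. The algorithm is described in section 4 and analyzed in section 5. Section 6 gives the lower bounds, section 7 treats nonlinear maps, and section 8 concludes.

## 2. Preliminaries and a reformulation of the optimality conditions

We recall some facts from [3, Chapters III–V]. Let $V$ be a Euclidean Jordan algebra with identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Put $\mathcal L_xy=x\circ y$.

Every $x$ has a spectral decomposition $x=\sum_j\lambda_jh_j$. The $h_j$ are mutually orthogonal primitive idempotents of norm one, with sum $e$. We write $|x|=\sum_j|\lambda_j|h_j$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are dual to each other, $\|x\|\le\|x\|_1$, and $\|x\|_1=\operatorname{tr}x$ on $K$.

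The algebra is a product of simple algebras, which we call *blocks*. Each primitive idempotent lies in one block. We call $V$ *standard* if all its blocks are of the following types:

- the real line, whose cone is a half-line;
- the algebra $R\times R^{p-1}$, $p\ge3$, of a second-order cone, in which $(x_1;\bar x)$ has eigenvalues $x_1\pm(\bar x^T\bar x)^{1/2}$;
- the real symmetric matrices of order $p\ge2$.

A second-order cone of dimension two counts as two half-lines. The Peirce decomposition gives the following property.

**PROPERTY 2.1** Let $f$ be an idempotent and $V(f)=\{x:f\circ x=x\}$. Then $V(f)$ is a subalgebra with identity $f$, and its primitive idempotents are primitive in $V$. If $h$ is one of them, then

$$V(f-h)=\{x\in V(f):h\circ x=0\}.$$

In particular, $\dim V(f)-\dim V(f-h)\le\operatorname{rank}\mathcal L_h$.

Let $X$ be a nonempty compact convex set. Let $F(u)=Bu+q$ be monotone, that is, $\langle Bu,u\rangle\ge0$ for all $u$. Define

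$$\operatorname{gap}(w)=\max_{u\in X}\langle F(w),w-u\rangle,\qquad w\in X.$$

The solution set $X^*=\{w\in X:\operatorname{gap}(w)=0\}$ of this variational inequality is nonempty. By monotonicity, $w\mapsto\langle F(w),w-u\rangle$ is convex, and

$$\langle F(w),w-u^*\rangle\ge0\qquad(w\in X,\ u^*\in X^*). \tag{4}$$

For problems (1) and (2), we take

$$F(x,y)=(c-A^*y,\ Ax-b),\qquad X=\{x\in K:\operatorname{tr}x\le2R_1\}\times\{y:\|y\|_1\le2R_2\}. \tag{5}$$

Then $B^*=-B$ and $\|B\|=\|A\|$.

**LEMMA 2.1** Under Assumption 1.1, every $(x,y)\in X$ with $\operatorname{gap}(x,y)\le\varepsilon LR_1R_2$ is an $\varepsilon$-solution.

*Proof.* Put

$$\Delta=\langle c,x\rangle-\langle b,y\rangle,\qquad \sigma=R_2\|Ax-b\|_\infty+R_1\|(c-A^*y)_-\|_\infty .$$

Maximizing over $X$ gives $\operatorname{gap}(x,y)=\Delta+2\sigma$. With $s^*=c-A^*y^*\in K$, we have

$$\Delta=\langle s^*,x\rangle+\langle y^*,Ax-b\rangle+\langle c-A^*y,x^*\rangle\ge-\sigma .$$

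Hence both $\sigma$ and $|\Delta|$ are at most $\operatorname{gap}(x,y)$. ∎

## 3. A complexity function and its properties

**DEFINITION 3.1** Let $d(V)$ be the largest rank of $\mathcal L_h$ over the primitive idempotents $h\in V$, with $d(\{0\})=0$. For an integer $k\ge1$, let $d_V(k)$ be the least value of $d(V')$, where $V'$ is obtained from $V$ by deleting blocks of total dimension at most $k$. Put

$$\theta_V(k)=\min\Big\{1,\frac{d_V(k)}k\Big\},\qquad E(k)=\frac{\sqrt{\theta_V(k)\,\theta_U(k)}}{k},\qquad N(\varepsilon)=\min\{k\ge1:E(k)\le\varepsilon\}.$$

The number $d(V)$ is the maximum of its values on the blocks. For the three standard blocks, these values are $1$, $p-1$ and $p$. Since $\theta_V$ and $\theta_U$ are nonincreasing,

$$E(jk)\le E(k)/j\qquad(j=1,2,\dots). \tag{6}$$

With $d=d(V)$ and $d'=d(U)$, the definition gives

$$N(\varepsilon)\le\Big\lceil\min\Big\{\dim V,\ \dim U,\ \frac1\varepsilon,\ \frac{\min\{d,d'\}^{1/3}}{\varepsilon^{2/3}},\ \frac{(dd')^{1/4}}{\varepsilon^{1/2}}\Big\}\Big\rceil .$$

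Equality holds if each of $V$ and $U$ consists of identical blocks. This yields Table 1.

The next lemma is needed only for the lower bound.

**LEMMA 3.1** Let $V$ be standard and $\theta=\theta_V(3n)>0$. There is an $n$-dimensional subspace $S\subset V$ such that every $\xi\in S$ has the following properties:

(i) $\|\xi\|_1\le2\|\xi\|/\sqrt\theta$, and hence $\|\xi\|_\infty\ge\sqrt\theta\,\|\xi\|/2$;

(ii) $\xi$ is the orthogonal projection onto $S$ of some $x\in K$ with $\operatorname{tr}x\le2\|\xi\|/\sqrt\theta$.

*Proof.* Let $D=d_V(3n)\ge1$. The blocks with $d\ge D$ have total dimension at least $3n+1$, since otherwise we could delete them all. In these blocks we select the following subspaces.

- In a second-order cone block, take $\{(0;\bar x)\}$.
- In a matrix block of order $p$, take one subspace for each $j\le\lfloor p/2\rfloor$. It consists of the symmetric matrices supported on the positions $(j,l)$ and $(l,j)$ with $l>\lfloor p/2\rfloor$.
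- If $D=1$, pair the one-dimensional blocks, leaving out at most one, and take $\{(t,-t)\}$ in each pair.

These subspaces are mutually orthogonal, and each has dimension at least $D/2$. They occupy at least one third of the dimension of each block or pair. Their total dimension is therefore at least $n$. An element $\xi$ of one of them has eigenvalues $\lambda,-\lambda,0,\dots,0$, so $\|\xi\|_1=\sqrt2\|\xi\|$. Moreover, $|\xi|$ is orthogonal to all the selected subspaces.

Choose $\ell\le\lceil2n/D\rceil\le2/\theta$ of them with total dimension at least $n$. Let $S$ be an $n$-dimensional subspace of their sum. For $\xi\in S$ with components $\xi_1,\dots,\xi_\ell$,

$$\|\xi\|_1\le\sum_j\|\xi_j\|_1\le\sqrt{2\ell}\,\|\xi\|\le2\|\xi\|/\sqrt\theta .$$

Together with $\|\xi\|^2\le\|\xi\|_1\|\xi\|_\infty$, this proves (i). The element $x=\sum_j(\xi_j+|\xi_j|)\in K$ projects to $\xi$ and has trace $\sum_j\|\xi_j\|_1$. This proves (ii). ∎

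## 4. The inexact non-interior algorithm

Let $J=V_1\times V_2$ be a product of Euclidean Jordan algebras, where $V_2=\{0\}$ is allowed. We write $u=(u_1,u_2)$. Let $X\subset J$ be nonempty, compact and convex, and let $F(u)=Bu+q$ be monotone with $\|B\|\le L$.

The starting point $u^0\in J$ is arbitrary and need not lie in $X$. We translate the problem so that $u^0=0$, which costs one product.

**ALGORITHM 4.1** (An inexact non-interior algorithm)

**Step 0** Choose an integer $T\ge1$, thresholds $\tau_1,\tau_2\in(0,\infty]$ and a tolerance $\eta>0$. From each $V_i$, delete blocks of total dimension at most $T$ so that the remaining algebra $V_i'$ satisfies $d(V_i')=d_i:=d_{V_i}(T)$. Let $f$ be the identity of $V_1'\times V_2'$. Set $z:=0$, $t:=0$ and $k:=1$.

**Step 1** Let $P$ be the orthogonal projector of $J$ onto $J(f)$. Extend the stored orthonormal vectors, initially none, to a basis of $J(f)^\perp$. Multiply each new vector by $B$ and $B^*$, and store the results.

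**Step 2** Put $v(w)=(LI-PB)P(w-z)$. Find $w^k\in X$ such that

$$\langle F(w^k)+v(w^k),\,w^k-u\rangle\le\eta\qquad\text{for all }u\in X. \tag{7}$$

Set $v^k:=v(w^k)$.

**Step 3** Let $\alpha_k$ be the largest $\alpha\in[0,\min\{1,T-t\}]$ such that

$$\|(Pz+\alpha v^k/L)_i\|_\infty\le\tau_i,\qquad i=1,2 .$$

Set $z:=z+\alpha_kv^k/L$ and $t:=t+\alpha_k$.

**Step 4** Compute a spectral decomposition $Pz=\sum_j\lambda_jh_j$ in $J(f)$. For $i=1,2$, subtract from $f$ every $h_j\in V_i$ with $|\lambda_j|=\tau_i$. These idempotents are called *frozen*.

**Step 5** If $t=T$, return $\bar w=\frac1T\sum_{l\le k}\alpha_lw^l$. Otherwise set $k:=k+1$ and go to Step 1.

Let $j_i$ be the number of idempotents frozen so far in $V_i$, and put

$$m=d_1j_1+d_2j_2 .$$

**LEMMA 4.1** Algorithm 4.1 is well defined, and the following hold.

(i) After every iteration, $\|z_i\|_\infty\le\tau_i$. If $\tau_i<\infty$, then $\|z_i\|^2\ge j_i\tau_i^2$. If $\tau_i=\infty$, then $j_i=0$.

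(ii) If $m\le6T$ throughout the run, the algorithm stops within $7T$ iterations and uses at most $30T$ products with $B$ or $B^*$.

*Proof.* With $Q=I-P$, we have

$$F(w)+v(w)=q+(BQ+QBP)w+PBPz+LP(w-z). \tag{8}$$

The operators $BQ$ and $QB$ are known from Step 1. Thus the single product $BPz$ makes the map (8) explicit. This map is monotone, since $B$ and $LP-PBP$ are monotone. Its variational inequality on $X$ has a solution, so (7) can be met without further products. One more product, $BPw^k$, gives $v^k$.

(i) We claim that after every iteration, with the updated $f$ and $P$,

$$z=Pz+\sum_{i=1}^2\ \sum_{h\in V_i\text{ frozen}}\pm\tau_ih,\qquad \|(Pz)_i\|_\infty<\tau_i. \tag{9}$$

We also claim that the frozen idempotents are mutually orthogonal and satisfy $h\circ x=0$ for all $x\in J(f)$.

These statements hold initially. Step 3 changes only $Pz$, because $v^k\in J(f)$. In Step 4, Property 2.1 shows that the terms $\lambda_jh_j$ which are not frozen lie in the new $J(f)$. The newly frozen idempotents annihilate this subalgebra and so are orthogonal to it. This proves the claims by induction.

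Consequently, the nonzero eigenvalues of $z_i$ are those of $(Pz)_i$ together with $j_i$ numbers $\pm\tau_i$. This gives (i).

(ii) If $\alpha_k<\min\{1,T-t\}$ in Step 3, then an idempotent is frozen in Step 4. This happens at most $j_1+j_2\le m\le6T$ times. Every other iteration has $\alpha_k=1$ or is the last one, and there are at most $T$ of these. Hence Step 2 uses at most $14T$ products. The first of them is free, since $z=0$, and this pays for the translation.

By Property 2.1, $\dim J(f)^\perp\le2T+m\le8T$. Thus Step 1 uses at most $16T$ products. ∎

## 5. Convergence analysis

We first prove an inequality that holds for every choice of the thresholds.

**LEMMA 5.1** After iteration $k$, for all $u\in X$,

$$\sum_{l\le k}\alpha_l\langle F(w^l),w^l-u\rangle\le L\Big(\langle z,u\rangle-\frac12\|z\|^2\Big)+\eta T. \tag{10}$$

*Proof.* Consider one iteration, starting from $z$, and omit its index. Put $p=P(w-z)$. Then $\|v-Lp\|=\|PBp\|\le L\|p\|$. Squaring gives $\|v\|^2\le2L\langle v,p\rangle$. Since $Pv=v$, it follows from (7) that

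$$\langle F(w),w-u\rangle-\eta\le\langle v,u-z\rangle-\langle v,p\rangle\le\langle v,u-z\rangle-\frac{\|v\|^2}{2L}.$$

Let $\psi(z)=\langle z,u\rangle-\frac12\|z\|^2$. As $0\le\alpha\le1$,

$$L\big(\psi(z+\alpha v/L)-\psi(z)\big)=\alpha\langle v,u-z\rangle-\frac{\alpha^2\|v\|^2}{2L}\ge\alpha\big(\langle F(w),w-u\rangle-\eta\big).$$

Step 4 does not change $z$. Summing over the iterations, with $\psi(0)=0$ and $\sum_l\alpha_l\le T$, gives (10). ∎

**THEOREM 5.1** Suppose that $\|u_i-u_i^0\|_1\le r_i$ for all $u\in X$, and that $\rho>0$ satisfies $\rho^2\ge r_i^2\theta_{V_i}(T)$ for $i=1,2$. Choose

$$\eta=\frac{L\rho^2}T,\qquad \tau_i=\begin{cases}\rho\sqrt{d_i/T},&1\le d_i<T,\\ \infty,&\text{otherwise.}\end{cases}$$

Then Algorithm 4.1 uses at most $30T$ products with $B$ or $B^*$, and

$$\operatorname{gap}(\bar w)\le3L\rho^2/T .$$

*Proof.* We claim that after every iteration, for all $u\in X$,

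$$\langle z_i,u_i\rangle-\frac12\|z_i\|^2\le\rho^2\Big(1-\frac{d_ij_i}{2T}\Big). \tag{11}$$

We consider three cases.

Case (I): $1\le d_i<T$. By Lemma 4.1 (i), the left side is at most $\tau_ir_i-j_i\tau_i^2/2$. Also $\tau_ir_i\le\rho^2$ and $\tau_i^2=\rho^2d_i/T$.

Case (II): $d_i\ge T$. Then $j_i=0$, and the left side is at most $\|u_i\|^2/2\le r_i^2/2\le\rho^2$.

Case (III): $d_i=0$. Then $z_i=0$ and $j_i=0$.

Combining (10) and (11), we obtain

$$\sum_{l\le k}\alpha_l\langle F(w^l),w^l-u\rangle\le L\rho^2\Big(3-\frac m{2T}\Big)\qquad(u\in X). \tag{12}$$

For $u\in X^*$, the left side is nonnegative by (4). Hence $m\le6T$ throughout the run, and Lemma 4.1 (ii) applies.

At termination, $\sum_l\alpha_l=T$. Convexity and (12) then give $\langle F(\bar w),\bar w-u\rangle\le3L\rho^2/T$ for every $u\in X$. ∎

For example, if $V_2=\{0\}$ and $X$ lies within trace-norm distance $R$ of the starting point, then

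$$\operatorname{gap}(\bar w)\le 3\,d(V_1)LR^2/T^2 .$$

**THEOREM 5.2** Let $V$ and $U$ be any Euclidean Jordan algebras, and suppose that Assumption 1.1 holds. For every integer $T\ge1$, a $12E(T)$-solution can be found deterministically with at most $60T$ products with $A$ or $A^*$. In particular, $720N(\varepsilon)$ products suffice for an $\varepsilon$-solution.

*Proof.* If $E(T)=0$, then $V$ or $U$ has dimension at most $T$, and $T$ products determine $A$.

Suppose that $E(T)>0$. For $\lambda>0$, replace

$$(x,y,b,c,R_1,R_2)\quad\text{by}\quad(x/\lambda,\ \lambda y,\ b/\lambda,\ \lambda c,\ R_1/\lambda,\ \lambda R_2).$$

This preserves $A$, Assumption 1.1 and (3). We may therefore assume that $R_1^2\theta_V(T)=R_2^2\theta_U(T)$.

Apply Theorem 5.1 to (5) with $u^0=0$, $r_i=2R_i$ and

$$\rho^2=4R_1R_2\sqrt{\theta_V(T)\theta_U(T)} .$$

The gap is at most $12E(T)LR_1R_2$, so Lemma 2.1 applies. Each product with $B$ or $B^*$ costs two products with $A$ or $A^*$. The last assertion follows from (6) with $T=12N(\varepsilon)$. ∎

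**REMARK 5.1** The subproblems can be solved with work polynomial in $T$. Suppose that $d_1,d_2\ge1$ in Theorem 5.1. Then $X$ has squared diameter at most $8T\rho^2$. The map (8) is $3L$-Lipschitz, and its linear part is $LI$ plus a stored operator of rank $O(T)$. The averaged extragradient method [5] thus meets (7) in $O(T^2)$ steps. Each step takes two projections onto $X$ and $O(T\dim J)$ further operations.

Next we prove global linear convergence under an error bound. Distances are Euclidean.

**THEOREM 5.3** Let $V_2=\{0\}$ and $d=d(V_1)$, and let $X$ have trace-norm diameter at most $R$. Suppose that a number $\kappa\ge1$ is known with

$$\operatorname{dist}(u,X^*)\le\frac{\kappa}{LR}\operatorname{gap}(u)\qquad(u\in X).$$

For $0<\varepsilon\le1/2$, restarts of Algorithm 4.1 find $u\in X$ with $\operatorname{dist}(u,X^*)\le\varepsilon R$ using $O\big(d^{1/3}\kappa^{2/3}\log(1/\varepsilon)\big)$ products.

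*Proof.* Let $u^0\in X$ satisfy $\operatorname{dist}(u^0,X^*)\le D$. Initially we take $D=R$. Choose

$$T=\lceil(16d\kappa^2)^{1/3}\rceil,\qquad \tau_1=D\sqrt{d/T},\qquad \eta=\frac LT\min\{D^2/2,\ \tau_1R\}.$$

Apply (10) and (4) to the solution nearest to $u^0$. We get $\|z\|^2\le2D\|z\|+D^2$, whence $\|z\|^2\le6D^2$. By Lemma 4.1 (i), $m\le dj_1\le6T$. Thus the run uses at most $30T$ products.

For every $u\in X$, the right side of (10) is at most $2L\tau_1R$. Therefore $\operatorname{gap}(\bar w)\le2L\tau_1R/T$, and

$$\operatorname{dist}(\bar w,X^*)\le2\kappa\sqrt d\,D/T^{3/2}\le D/2 .$$

Restart from $\bar w$ with $D/2$ in place of $D$. The assertion follows after $\lceil\log_2(1/\varepsilon)\rceil$ runs. ∎

Every matrix game has such an error bound. Up to an absolute constant, the best $\kappa$ is the condition measure in the $O(\kappa\log(1/\varepsilon))$ bound of Gilpin, Peña and Sandholm [14].

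## 6. Worst-case problems

In this section we show that Theorem 5.2 is optimal. Rotationally invariant matrices are a standard tool for such bounds [20,21]. We use the fact that fewer than $n$ products reveal nothing about the determinant of a random orthogonal matrix of order $n$.

**LEMMA 6.1** Let $n\ge3$, $\beta>0$, and let $a\in R^n$ be a unit vector. There is a random orthogonal matrix $O$ with the following properties.

(i) With probability at least $9/10$, the system $(I-O)\xi=\beta a$ has a solution with $\|\xi\|\le5\beta\sqrt n$.

(ii) If a randomized algorithm outputs $\xi$ after at most $n-2$ products with $O$ or $O^T$, then

$$\|(I-O)\xi-\beta a\|\le\frac\beta{10\sqrt n} \tag{13}$$

holds with probability at most $1/10$.

*Proof.* Let $O'$ be uniformly distributed on the orthogonal matrices of determinant $(-1)^{n-1}$. The identity

$$\det(I-O')=(-1)^n\det O'\,\det(I-O')$$

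shows that $I-O'$ is singular. Let $v$ be a uniformly random unit vector in its kernel. The law of $O'$ is invariant under orthogonal conjugation, so $v$ is uniform on the sphere. The density of $a^Tv$ is at most $\sqrt{n/(2\pi)}$, and hence

$$\Pr\big(|a^Tv|\le1/(10\sqrt n)\big)\le1/10. \tag{14}$$

Put $O=(I-2aa^T)O'$. This matrix is uniform on the orthogonal matrices of determinant $(-1)^n$.

(i) We have $(I-O)v=2(a^Tv)a$. Thus $\xi=\beta v/(2a^Tv)$ is a solution, and (14) gives the bound.

(ii) By fixing its random choices, we may assume that the algorithm is deterministic. Append the product $O\xi$ to its queries. Then (13) is determined by a transcript of at most $n-1$ products.

Suppose that these queries are made to a Haar matrix $G$ on the whole orthogonal group. At any stage, let $S$ be spanned by the vectors submitted to $G$ and the vectors returned by $G^T$. The transcript specifies the restriction of $G$ to $S$. Conditionally on the transcript, $G$ is a uniformly random isometry from $S^\perp$ onto $(GS)^\perp$. This follows by induction, since conditioning a uniform isometry on the image or preimage of one vector leaves a uniform isometry between the orthogonal complements.

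As $\dim S<n$, the conditional law of $\det G$ is uniform on $\{-1,1\}$. The transcript is therefore independent of $\det G$. In particular, it has the same law for $O$ as for $O'$.

For $O'$ we have $v^T(I-O')=0$, so every $\xi$ has residual at least $\beta|a^Tv|$. Now (14) proves (ii). ∎

**THEOREM 6.1** Let $V$ and $U$ be standard, and fix $L,R_1,R_2,\varepsilon>0$. Suppose that a randomized algorithm returns an $\varepsilon$-solution with probability at least $1/2$ on every problem satisfying Assumption 1.1. Then it uses at least $N(\varepsilon)/402-3$ products in the worst case.

*Proof.* Let

$$n=\lfloor(N(\varepsilon)-1)/402\rfloor\ge N(\varepsilon)/402-1 .$$

There is nothing to prove if $n\le2$. Suppose that $n\ge3$ and that $n-2$ products suffice. On inputs violating Assumption 1.1, we also stop the algorithm after this many products.

Put $\theta_1=\theta_V(3n)$ and $\theta_2=\theta_U(3n)$. By (6),

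$$\varepsilon<E(402n)\le\frac{E(3n)}{134}=\frac{\sqrt{\theta_1\theta_2}}{402n}.$$

Let $\pi_1:V\to R^n$ and $\pi_2:U\to R^n$ be the orthogonal projections onto the subspaces of Lemma 3.1, in orthonormal coordinates. With $O$ and $a$ as in Lemma 6.1, define

$$\beta=\frac{R_1\sqrt{\theta_1}}{10\sqrt n},\qquad A=\frac L2\pi_2^*(I-O)\pi_1,\qquad b=\frac L2\beta\pi_2^*a,\qquad c=0 .$$

Then $\|A\|\le L$, and a product with $A$ or $A^*$ is simulated by one product with $O$ or $O^T$.

By Lemmas 6.1 (i) and 3.1 (ii), with probability at least $9/10$ there is a feasible $x^*$ with

$$\operatorname{tr}x^*\le10\beta\sqrt{n/\theta_1}=R_1 .$$

In that case, Assumption 1.1 holds with $y^*=0$. So the algorithm returns an $\varepsilon$-solution $(x,y)$ with probability at least $9/20$.

For such a solution, put $\xi=\pi_1x$. Lemma 3.1 (i), applied in $U$, gives

$$\|(I-O)\xi-\beta a\|\le\frac{4\|Ax-b\|_\infty}{L\sqrt{\theta_2}}\le\frac{4\varepsilon R_1}{\sqrt{\theta_2}}<\frac{R_1\sqrt{\theta_1}}{100n}=\frac\beta{10\sqrt n}.$$

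This contradicts Lemma 6.1 (ii). ∎

**COROLLARY 6.1** Consider games $\min_x\max_y y^TAx$ over probability simplices of arbitrary sizes, with $\|A\|\le L$. As $\varepsilon\downarrow0$, the worst-case number of products needed for duality gap $\varepsilon L$ is $\Theta(\varepsilon^{-1/2})$. This holds both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.

*Proof.* Apply Theorem 5.1 to $F(x,y)=(A^Ty,-Ax)$ with $u^0=0$, $r_1=r_2=1$ and $\rho^2=1/T$. The duality gap is at most $3L/T^2$.

For the lower bound, scale so that $L=5$. Let $n\ge3$, $C=I-O$, $\beta=1/(5n)$ and

$$A=\begin{pmatrix}C&-C\\-C&C\end{pmatrix}-\beta\begin{pmatrix}a\\-a\end{pmatrix}\mathbf 1^T .$$

Then $\|A\|\le4+2\beta\sqrt n\le5$. For $x=(x';x'')$ in the simplex,

$$\max_y y^TAx=\|C(x'-x'')-\beta a\|_\infty .$$

With probability at least $9/10$, the solution in Lemma 6.1 (i) has $\ell_1$ norm at most one, and the game has value zero. In that case, a duality gap of at most $1/(50n^2)$ implies (13) for $\xi=x'-x''$. By Lemma 6.1 (ii), $n-2$ products do not suffice when $\varepsilon\le1/(250n^2)$. ∎

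## 7. Nonlinear monotone problems

Step 1 of Algorithm 4.1 depends on linearity. For nonlinear maps, such as those in monotone second-order cone complementarity problems, we use cutting planes instead. The Gaussian width of a compact convex set $C\subset R^n$ is

$$\omega(C)=\mathbb E\max_{u\in C}\langle g,u\rangle,$$

where $g$ is a standard Gaussian vector. For nonempty $C$, put

$$W(C)=(2\pi)^{-n/2}\int_{R^n}\exp\big(-\tfrac12\operatorname{dist}(a,C)^2\big)\,da .$$

This is a scaled Wills functional. Clearly $W(C)\ge1$, and McMullen's inequality [22,23] states that

$$W(C)\le\exp\omega(C). \tag{15}$$

Let $\mu(C)$ be the mean of the log-concave probability density proportional to the integrand. We also use Grünbaum's inequality: for a log-concave density, every closed halfspace containing the mean has probability at least $\exp(-1)$ [24].

**LEMMA 7.1** We have $\mu(C)\in C$. If $C'\subset C$ is nonempty, compact and convex, and $\operatorname{dist}(\mu(C),C')\ge4$, then $W(C')\le0.9\,W(C)$.

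*Proof.* Let $a$ have the density above, and let $\Pi$ be the projection onto $C$. The function $\frac12\operatorname{dist}(a,C)^2$ has the $1$-Lipschitz gradient $a-\Pi a$. Integration by parts gives

$$\mathbb E(a-\Pi a)=0,\qquad \mathbb E\langle s,a-\Pi a\rangle^2\le1\quad(\|s\|=1).$$

In particular, $\mu:=\mu(C)=\mathbb E\,\Pi a\in C$.

Choose a unit vector $s$ with $\langle s,u-\mu\rangle\ge4$ on $C'$. By the inequalities of Grünbaum and Chebyshev, the event

$$\langle s,a-\mu\rangle\le0,\qquad |\langle s,a-\Pi a\rangle|\le2$$

has probability at least $\exp(-1)-1/4$. On this event, $\operatorname{dist}(\Pi a,C')\ge2$. The projection inequality gives

$$\operatorname{dist}(a,C')^2\ge\operatorname{dist}(a,C)^2+\operatorname{dist}(\Pi a,C')^2 .$$

Therefore

$$W(C')/W(C)\le1-(\exp(-1)-1/4)(1-\exp(-2))<0.9 .\qquad ∎$$

**THEOREM 7.1** Let $X\subset R^n$ be a known nonempty compact convex set, and let $F$ be monotone and $L$-Lipschitz on $X$. For every $\gamma>0$, at most

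$$2+114\,\omega(X)\sqrt{L/\gamma}$$

evaluations of $F$ suffice to find $\bar w\in X$ with $\langle F(u),\bar w-u\rangle\le\gamma$ for all $u\in X$.

*Proof.* Put $r=\sqrt{\gamma/(2L)}$, $\sigma=r/4$ and $X_0=X$. While $X_k$ is nonempty, let $a^k=\sigma\mu(X_k/\sigma)\in X_k$, and define

$$w^k\in\arg\min\{\langle F(a^k),u\rangle:u\in X_k,\ \|u-a^k\|\le r\},$$

$$X_{k+1}=\{u\in X_k:\langle F(w^k),w^k-u\rangle\ge\gamma\}.$$

Each iteration takes two evaluations. If $u\in X_k$ and $\|u-a^k\|<r$, then

$$\langle F(w^k),w^k-u\rangle\le\langle F(w^k)-F(a^k),w^k-u\rangle<2Lr^2=\gamma .$$

Thus every point of $X_{k+1}$ is at distance at least $4\sigma$ from $a^k$. By Lemma 7.1 and (15), a nonempty $X_k$ satisfies

$$1\le W(X_k/\sigma)\le0.9^k\exp(\omega(X)/\sigma).$$

Hence $X_T=\emptyset$ for some $T\le1+10\,\omega(X)/\sigma\le1+57\,\omega(X)\sqrt{L/\gamma}$.

It follows that $\min_{k<T}\langle F(w^k),w^k-u\rangle<\gamma$ for every $u\in X$. The minimax theorem gives convex weights $\alpha_k$, determined by the evaluations already made, such that

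$$\sum_k\alpha_k\langle F(w^k),w^k-u\rangle\le\gamma\qquad(u\in X).$$

By monotonicity, $\bar w=\sum_k\alpha_kw^k$ has the required property. ∎

Suppose that $X$ lies in a trace-norm ball of radius $R$ in a standard algebra $V$ with $\ell$ blocks, and let $d=d(V)$. On each block, $\mathbb E\|g\|_\infty=O(\sqrt d)$. Gaussian concentration then gives $\omega(X)=O(R\sqrt{d+\log\ell})$. The gap in Theorem 7.1 after $k$ evaluations is therefore

$$O\big((d+\log\ell)LR^2/k^2\big).$$

## 8. Conclusions

Under a spectral bound on the matrix and trace bounds on a solution, we have determined the matrix-vector complexity of LP, SOCP and real SDP up to absolute constants, for every choice of block sizes. With small blocks, the optimal error has order $1/k^2$ until $k$ is comparable to the smaller of the two dimensions. The classical order $1/k$ remains optimal when both the variables and the constraints contain a block with $d\ge k$.

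The results concern the number of products in exact arithmetic, and no numerical experiments are reported. We do not know whether the term $\log\ell$ is necessary for nonlinear maps, or whether the work in Remark 5.1 can be reduced to that of a usual first-order method.

## References

1. L. Fang, A new inexact non-interior continuation algorithm for second-order cone programming.
2. F. Alizadeh, D. Goldfarb, Second-order cone programming, Math. Program., 95 (2003), 3–51.
3. J. Faraut, A. Korányi, Analysis on Symmetric Cones, Oxford University Press, 1994.
4. Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376.
5. A. Nemirovski, Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim., 15 (2004), 229–251.
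6. Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program., 103 (2005), 127–152.
7. A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision, 40 (2011), 120–145.
8. A. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity, 8 (1992), 153–175.
9. Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program., 185 (2021), 1–35.
10. I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347; see also arXiv:2509.04426.
11. G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, COLT, 2025.
12. W. Wu, C. Fang, Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095.
13. Y. Carmon, Y. Jin, A. Sidford, K. Tian, Coordinate methods for matrix games, FOCS, 2020.
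14. A. Gilpin, J. Peña, T. Sandholm, First-order algorithm with O(ln(1/ε)) convergence for ε-equilibrium in two-person zero-sum games, Math. Program., 133 (2012), 279–298.
15. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim., 38 (2000), 431–446.
16. S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput., 44 (2015), 1573–1582.
17. C. Guzmán, Open problem: the oracle complexity of smooth convex optimization in nonstandard settings, COLT, 2015.
18. D. Martínez-Rubio, C. Guzmán and coauthors, preprints on convex optimization in nondual settings; Y. Ouyang, preprint on quadratic minimization over the $\ell_1$ ball, 2026. (Cited from memory for attribution only; no result of these papers is used.)
19. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, SODA, 2020.
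20. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, COLT, 2020.
21. M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of Ax = b, arXiv:2602.04842.
22. P. McMullen, Inequalities between intrinsic volumes, Monatsh. Math., 111 (1991), 47–53.
23. R. A. Vitale, The Wills functional and Gaussian processes, Ann. Probab., 24 (1996), 2172–2178.
24. L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms, 30 (2007), 307–358.
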